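# A sharp square law for matched pseudo-priors in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indicator model selection (IMS) samplers, such as Gibbs variable selection, need a pseudo-prior for each coefficient. The standard advice is to match it to the marginal posterior of that coefficient. In this paper, we determine what this advice guarantees when nothing is assumed about the model. If some state-independent pseudo-priors make the IMS mix from warm starts in $T$ sweeps, then the matched ones do so, at fixed accuracy, in $O((1+s)T^2)$ sweeps, where $s$ is the posterior mean model size. A similar bound holds for the stationary Monte Carlo error. Both bounds extend to the maximum likelihood member of any convex class of pseudo-priors, compared with the rest of that class. The square cannot be avoided: there are posteriors on which well-chosen pseudo-priors estimate an inclusion probability in $O(T)$ sweeps, while every algorithm, even one given the exact marginals, needs order $T^2$ likelihood evaluations. We also give a learning rule over a finite dictionary that attains the square law, either from simulated data sets or, under uniform ergodicity, during the run. Matching only means and variances has no such guarantee, and can be exponentially slower than using the prior in a normal linear regression with two covariates.

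*Keywords:* Indicator model selection; Gibbs variable selection; Pseudo-prior; Adaptive Markov chain Monte Carlo; Conductance; Mixing time

## 1. Introduction

Bayesian variable selection measures the evidence for each covariate by a posterior inclusion probability. Outside conjugate models the coefficients cannot be integrated out, so a Markov chain Monte Carlo (MCMC) method must carry them along as it moves between models. Indicator model selection (IMS) does this with the pseudo-priors of Carlin and Chib (1995). An excluded coefficient is drawn from an auxiliary density, and the draw is offered to the model at the next update of its indicator. The pseudo-priors leave the posterior unchanged, but they govern the mixing.

Kuo and Mallick's (KM) method uses the priors as pseudo-priors (Kuo & Mallick, 1998). Gibbs variable selection fits normal densities to a pilot run of the full model (Dellaportas, Forster, & Ntzoufras, 2002). The adaptive IMS of Araki, Ikeda, and Akaho (2015) learns the mean and variance of each included coefficient during the run. They proved ergodicity under compactness conditions and observed large gains in logistic regression. The last two methods rest on one principle: a pseudo-prior should be close to the marginal posterior of its coefficient.

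The principle is easy to justify if an included coefficient is independent of the others, since the indicator is then updated with that coefficient integrated out. The optimality statements known to us are of this kind, in that the proposed value cancels from the acceptance ratio (Davies, Salomone, Sutton, & Drovandi, 2023; Godsill, 2001; Sasli et al., 2026). With correlated covariates or a nonlinear model, however, no single density need be close to all the conditional posteriors of a coefficient. Bounds that compare each update with an exact conditional draw (Ascolani, Roberts, & Zanella, 2024; Qin, Ju, & Wang, 2025) then deteriorate as well. We know of no earlier guarantee for the principle in this situation.

We compare the matched pseudo-priors with the best possible ones. Let $p$ be the number of covariates and $s$ the posterior mean model size. Our results are as follows.

- **Matching loses at most a square (Theorem 1).** For every posterior, the warm-start mixing time of the matched IMS is at most $O(1+s)$ times the square of the best one over state-independent pseudo-priors, at fixed accuracy. Its stationary variance for bounded functions is $O((1+s)/\Phi^2)$, where $\Phi$ is the best conductance. The same holds within any convex class for its maximum likelihood member.
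- **The guarantee can be learned (Theorems 2 and 3).** One recursion attains it over a finite dictionary. It can be trained on data sets simulated from the model, which gives a bound on average over the data. Under uniform ergodicity and a bounded density ratio, it can also be run inside the chain.
- **Moments are not enough (Proposition 1).** Normal pseudo-priors with the exact posterior means and variances can be exponentially slower than the KM method.
- **No algorithm avoids the square (Theorem 4).** This holds already for $p=3$. If the remaining step of the sampler may change the model, the total cost of order $ps/\Phi^2$ likelihood evaluations is optimal in all three parameters.

Several ingredients are known. Mixture proposals were fitted by maximum likelihood in adaptive MCMC by Andrieu and Moulines (2006) and, for variable selection, by Ji and Schmidler (2013). Training proposals on simulations appears in Stuhlmüller, Taylor, and Goodman (2013). The first-order condition in Lemma 1 is classical (Li, 1999; Lindsay, 1983). Our recursion is that of Newton (2002), and its pathwise analysis follows the idea of Orseau, Lattimore, and Legg (2017). We use the Cheeger argument of Lawler and Sokal (1988) and the resolvent method of Kipnis and Varadhan (1986), and our truncation is in the spirit of Andrieu, Lee, Power, and Wang (2022). Lower bounds for particular adaptive methods are due to Schmidler and Woodard (2011). The new step is Lemma 3, which turns the likelihood condition into a comparison of two systematic-scan samplers without requiring either pseudo-prior to fit well.

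Section 2 describes the IMS, and Section 3 introduces matched pseudo-priors and the learning rule. Section 4 states the efficiency theorems. Section 5 gives the two negative results, and Section 6 concludes. The main proofs are in the appendices.

## 2. Indicator model selection

Let $\theta=(\theta_1,\dots,\theta_p)$ with $\theta_j\in\mathbb R^{d_j}$, and let $\gamma_j=\mathbf 1\{\theta_j\ne0\}$. The posterior $\pi$ is any probability density with respect to the product of the measures $\delta_0+\text{Lebesgue}$. The state space is $\{\pi>0\}$. We put
$$s_j=\pi(\gamma_j=1),\qquad s=\sum_{j=1}^p s_j .$$
When $j$ is fixed, we write $\theta=(y,b)$ or $\theta=(y,0)$, where $y$ collects the other coefficients and $b\neq0$.

A pseudo-prior $q_j$ is a Lebesgue probability density in $b$. It may depend on the data and on $y$. We call it *state-independent* if it does not depend on $y$, which is the usual case.

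The indicator step $B_j$ draws $b\sim q_j$ if $\gamma_j=0$, and takes $b=\theta_j$ otherwise. It then sets $\theta_j=b$ with probability
$$\frac{\pi(y,b)}{\pi(y,b)+\pi(y,0)\,q_j(b)},\tag{1}$$
and sets $\theta_j=0$ otherwise. One sweep of the IMS is the kernel
$$P_q=B_1B_2\cdots B_p\,M,$$
where $M$ is any $\pi$-invariant kernel, not necessarily reversible. If $M$ is a Metropolis step for the included coefficients, this is the chain followed by $\theta$ in the IMS of Araki et al. (2015) with fixed parameters. Indeed, each pseudo-prior draw is used there only once, so it may as well be made when it is needed.

The step $B_j$ draws $(y,b)$ given $\theta$ and then $\theta$ given $(y,b)$, under one joint law. It is therefore reversible and positive semidefinite on $L^2(\pi)$. Its stationary flux in each direction between $(y,0)$ and $(y,b)$ has density
$$c_j(y,b)=\left(\frac1{\pi(y,b)}+\frac1{\pi(y,0)\,q_j(b)}\right)^{-1},\tag{2}$$
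understood as zero if a denominator vanishes.

We use three measures of efficiency for a $\pi$-invariant kernel $P$. Let $\bar f_n=n^{-1}\sum_{t=1}^nf(\theta^{(t)})$. For the stationary chain, the *variance* and the *conductance* are
$$V(P)=\sup_{n\ge1}\ \sup_{0\le f\le1}n\,E(\bar f_n-\pi f)^2,\qquad 
\Phi(P)=\inf_{0<\pi(A)\le1/2}\frac{\Pr(\theta^{(0)}\in A,\ \theta^{(1)}\notin A)}{\pi(A)} .$$
Taking $f=\gamma_j$ shows that $V(P)$ bounds $s_j(1-s_j)$ times the inefficiency factor of the $j$th indicator. The *warm-start mixing time* is
$$t(P,\varepsilon)=\min\{n\ge1:d(P,n)\le\varepsilon\},\qquad d(P,n)=\sup_{\mu\le2\pi}\|\mu P^n-\pi\|_{\rm TV}.$$

## 3. Matched and adaptive pseudo-priors

Let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_p$ be a class of pseudo-priors. Densities inside expectations are evaluated at the current $\theta$, and $0/0=0$.

**Definition 1.** The pseudo-priors $q$ are *matched in* $\mathcal Q$ if
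$$E_\pi\!\left[\gamma_j\,q_j'/q_j\right]\le s_j\qquad\text{for all }j\text{ and all }q_j'\in\mathcal Q_j.\tag{3}$$

**Lemma 1.** *(i) The marginal posteriors $q_j^*=\pi(\theta_j\in\cdot\mid\gamma_j=1)$ are matched in the class of all state-independent pseudo-priors. If $s_j=0$, any density may serve as $q_j^*$.*

*(ii) If each $\mathcal Q_j$ is convex and $q_j$ maximizes $E_\pi[\gamma_j\log q_j]$ over $\mathcal Q_j$, with a finite maximum, then $q$ is matched in $\mathcal Q$.*

**Proof.** For (i), the left side of (3) equals $s_j\int_{\{q_j^*>0\}}q_j'\le s_j$. For (ii), put $x=q_j'/q_j$. Optimality gives $E_\pi[\gamma_j\lambda^{-1}\log(1-\lambda+\lambda x)]\le0$ for $0<\lambda\le1/2$. The integrand is bounded below and increases to $\gamma_j(x-1)$ as $\lambda\downarrow0$. Monotone convergence gives (3). □

Matching the mean and variance is maximum likelihood over the normal densities, which do not form a convex class. We therefore learn mixture weights instead.

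Let $\{q_{jk}\}_k$ be a finite dictionary of pseudo-priors for the $j$th coefficient, with positive initial weights $w_{jk}^{(0)}$ that sum to one. Put $q_j^{(t)}=\sum_kw_{jk}^{(t)}q_{jk}$. After observing $\theta^{(t)}$, update
$$w_{jk}^{(t)}=w_{jk}^{(t-1)}+h\,\gamma_j^{(t)}\,w_{jk}^{(t-1)}\left(\frac{q_{jk}}{q_j^{(t-1)}}-1\right),\tag{4}$$
where $h$ is the learning coefficient and the densities are evaluated at $\theta^{(t)}$. The update is skipped if the denominator is zero. For $h<1$, the weights stay positive and sum to one.

**Lemma 2.** *For $0<h\le1/2$, every sequence $\theta^{(1)},\dots,\theta^{(n)}$, and all $j,k$,*
$$\sum_{t=1}^n\gamma_j^{(t)}\min\left\{\frac{q_{jk}}{q_j^{(t-1)}},\frac1h\right\}\le2\sum_{t=1}^n\gamma_j^{(t)}+\frac1h\log_2\frac1{w_{jk}^{(0)}}.\tag{5}$$

**Proof.** Let $x_t$ denote the ratio in (5). When $\gamma_j^{(t)}=1$, the weight is multiplied by at least $(1-h)(1+hx_t)$. The base-two logarithm of this factor is at least $\min\{hx_t,1\}-2h$. Sum over $t$ and use $w_{jk}^{(n)}\le1$. □

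Thus the recursion enforces a truncated form of (3) along any path. To run it inside the chain, we mix in fixed densities $r_j$, such as the priors. This gives Algorithm 1.

---

**Algorithm 1** IMS with adaptively matched pseudo-priors

Choose $\theta^{(0)}$, $w^{(0)}$ and the run length $n$. Set $h=n^{-2/3}$.

**for** $t=1$ to $n$ **do**

1. (*Indicator step*) For $j=1,\dots,p$, apply $B_j$ with the pseudo-prior $(r_j+q_j^{(t-1)})/2$.
2. (*Coefficient step*) Apply $M$, and call the result $\theta^{(t)}$.
3. (*Learning step*) Update the weights by (4).

**end for**

---

## 4. Efficiency theorems

**Theorem 1.** *Let $\pi$ be any posterior and $M$ any $\pi$-invariant kernel, and let $q$ be matched in $\mathcal Q$. For every $q'\in\mathcal Q$ and $0<\varepsilon\le1/2$,*
$$V(P_q)\le\frac{9(1+9s)}{\Phi(P_{q'})^2},\tag{6}$$
$$t(P_q,3\varepsilon)\le\frac{1+18s}{2\varepsilon^2}\;t(P_{q'},\varepsilon)^2.\tag{7}$$

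**Proof.** See Appendix A. □

The constants do not depend on $p$, the dimensions $d_j$, the data, or the quality of the fit. Cheeger's inequality gives a bound of order $\Phi(P_{q'})^{-2}$ for $P_{q'}$ itself. Hence (6) transfers every conductance-based variance bound, proved for any member of $\mathcal Q$, to the matched pseudo-priors at the cost of a factor $O(1+s)$.

The reason is visible in (2). Whatever $q'_j$ is, it can carry a large flux through a value $b$ only if the posterior gives substantial mass to $b$. The matched pseudo-prior proposes $b$ in proportion to that mass.

We next consider learning before the run. Let $(D,\theta)$ have a joint law $\Pi$, and let $\pi_D$ be the law of $\theta$ given the data $D$. The dictionary elements and $M$ may depend on $D$, so the dictionary is a list of tuning rules. Apply (4) to $m\ge1$ independent draws from $\Pi$, and put $\bar q_j=m^{-1}\sum_{t=0}^{m-1}q_j^{(t)}$. If $\Pi$ is the joint law of the Bayesian model, these draws are simulations and need no MCMC. If $D$ is constant, they form an exact pilot sample.

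**Theorem 2.** *Suppose that $E_\Pi\sum_j\gamma_j\le\bar s$. Suppose also that some dictionary elements $q_j'=q_{jk_j}$ satisfy $E\,d(P_{q'},T)\le\varepsilon$, where $T\ge1$ is an integer, $0<\varepsilon\le1$, and the expectation is over $D$. Put $\ell=\sum_j\log_2(1/w_{jk_j}^{(0)})$. If*
$$h=\frac{\varepsilon}{12(1+\bar s)T},\qquad m\ge\frac{12\,\ell\,T}{\varepsilon},\qquad n\ge\frac{8(1+\bar s)T^2}{\varepsilon^2},$$
*then $E\,d(P_{\bar q},n)\le4\varepsilon$, where the expectation is over the training draws and a new $D$.*

**Proof.** See Appendix B. □

The number of simulations is linear in $T$ and in the description length $\ell$ of the competing rule. No rule in the dictionary needs to approximate the posterior. The theorem bounds the sample size only, and the work in (4) is proportional to the size of the dictionary.

Finally, we consider learning during the run, with the data fixed.

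**Theorem 3.** *Assume the following conditions.*

*(a1) There is a constant $\Lambda$ such that $q_{jk}\le\Lambda r_j$ for all $j,k$.*

*(a2) There is an integer $\tau$ such that $\sup_\theta\|P^\tau(\theta,\cdot)-\pi\|_{\rm TV}\le1/4$ for every sweep kernel $P$ of Algorithm 1 with fixed weights.*

*Let each $q_j'$ be a mixture of the $q_{jk}$, and suppose that $\Phi'=\Phi(P_{q'})>0$. Then, from any initial state and for any $0\le f\le1$, Algorithm 1 satisfies*
$$E(\bar f_n-\pi f)^2\le\frac{4(1+12s)}{n\,\Phi'^{\,2}}+\frac{C}{n^{4/3}},$$
*where $C$ depends only on $p$, $\Lambda$, $\tau$, $\Phi'$ and the smallest initial weight.*

**Proof.** See Appendix B. □

The leading term does not involve $\tau$, which may be very large. Condition (a2) holds, for example, in the following setting. The prior is a product with inclusion probabilities in $(0,1)$, the $r_j$ are the coefficient priors, $M$ does not change the model, and the likelihood lies between two positive constants on the prior support. By (1), every sweep then reaches the null model with probability bounded below.

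## 5. Analytical validations

We test the theory on two families for which the behavior of the samplers can be proved. The letters $c$ and $C$ denote positive universal constants.

### 5.1. Normal linear regression model

Consider two identical covariates of squared norm $N$, unit noise variance, and a least squares coefficient equal to one. The likelihood is proportional to
$$L(\theta)=\exp\{-N(\theta_1+\theta_2-1)^2/2\}.$$
Take independent standard normal coefficient priors and independent indicators with prior odds $1/N$. Let $M$ draw exactly from the posterior of the current model.

**Proposition 1.** *For all large $N$, the following hold.*

*(i) The KM method has $\Phi\ge cN^{-3/2}$ and $V\le CN^{3/2}$.*

*(ii) The IMS with the marginal posteriors as pseudo-priors has $V\le CN^3$.*

*(iii) The IMS with normal pseudo-priors having the exact means and variances of the marginal posteriors has $V\ge e^{cN}$.*

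**Proof.** See Appendix C. □

The pseudo-priors in (iii) are the ones that the adaptive IMS of Araki et al. (2015) is designed to learn. Since the KM pseudo-priors are normal here, Theorem 1 fails for maximum likelihood over a non-convex class. The chain can exchange the two covariates through coefficient values near zero. Such values have polynomially small marginal probability, but exponentially small probability under the normal fit.

### 5.2. Nonlinear models

We now show that the square in (6) is a property of the problem.

**Theorem 4.** *Let $T\ge2$, $J\ge1$ and $G\ge1$ be integers, and consider either of two cases.*

*(a) $p=3$, $M$ is a Metropolis step within the model, and $n_*=T^2/2$.*

*(b) $p=JG+3$, $s\le J+3$, $M$ may change the model but does not evaluate the likelihood, and $n_*=GJ^2T^2/2$.*

*In each case there are a prior, a step $M$, and a finite family of likelihoods with the following properties.*

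*(i) For each member, some state-independent normal pseudo-priors $q'$ satisfy $\Phi(P_{q'})\ge c/T$ and $V(P_{q'})\le CT$.*

*(ii) One list of densities gives the marginal posteriors $q_j^*$ of all members, wherever these are defined. One initial distribution satisfies $\mu\le3\pi$ for all members.*

*(iii) Suppose that a randomized algorithm knows the family and evaluates the likelihood at adaptively chosen points. If, for every member, it estimates a specified inclusion probability within $0.1$ with probability at least $3/4$, then it needs at least $n_*$ evaluations.*

**Proof.** See Appendix C. □

Starting from $\mu$ multiplies the stationary mean squared error by at most three. By (i), the IMS with $q'$ therefore solves the estimation problem in $O(T)$ sweeps. By (ii) and Theorem 1, the matched IMS solves it in $O((1+s)T^2)$ sweeps, each using at most $p+1$ new evaluations. In both cases this is $O(n_*)$ evaluations.

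The matched IMS thus attains the lower bound up to a universal constant. In particular, the worst-case cost of order $ps/\Phi^2$ in case (b) cannot be reduced by any adaptation scheme.

## 6. Conclusions

Matching pseudo-priors to marginal posteriors is not always optimal. In every model, however, it is within a square of the best state-independent choice, up to the mean model size, and no algorithm has a better worst-case guarantee. The essential property is likelihood optimality over a convex class. It is lost when only two moments are matched, and it is restored by learning mixture weights.

The results have three limits. Theorems 1 and 2 concern stationary or warm starts, and do not bound the burn-in from an arbitrary point. The kernel $M$ is held fixed. Theorem 4 bounds the cost of a first reliable estimate, so it leaves open how much a much longer run can gain by locating the bottlenecks of the chain.

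## Appendix A. Proof of Theorem 1

Norms and inner products are taken with respect to $\pi$, and $\|\cdot\|$ is the $L^2$ norm. All test functions are bounded. Write $P=P_q$ and $P'=P_{q'}$, and put
$$\mathcal E(g)=\langle g,(I-P)g\rangle,\qquad\Delta(g)=\|g\|^2-\|P^*g\|^2 .$$
Expanding the squares gives
$$2\mathcal E(g)=\Delta(g)+\|g-P^*g\|^2=\|g\|^2-\|Pg\|^2+\|g-Pg\|^2.\tag{A.1}$$
For arbitrary $q,q'$ and $h\ge0$, define
$$\kappa_{h,j}=E_\pi\big[\gamma_j\min\{q_j'/q_j,\,1/h\}\big],\qquad\kappa_h=\sum_j\kappa_{h,j},\qquad A_h=1+16s+2\kappa_h .$$
For $h=0$ there is no truncation, and we assume $\kappa_0<\infty$. If $q$ is matched in a class containing $q'$, then $\kappa_0\le s$.

**Lemma 3.** *Let $X_0\sim\pi$ and $X_1\sim P'(X_0,\cdot)$. Then*
$$E\,|g(X_0)-P^*g(X_1)|\le\sqrt{A_h\,\Delta(g)}+4h\kappa_h\|g\|_\infty.\tag{A.2}$$

**Proof.** Let $Z_0=X_0,Z_1,\dots,Z_{p+1}=X_1$ be the successive states in one sweep of $P'$. Each has law $\pi$. Using the steps of $P$, define
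$$g_0=g,\qquad g_j=B_jg_{j-1}\quad(j\le p),\qquad g_{p+1}=M^*g_p=P^*g .$$
Put $\Delta_j=\|g_{j-1}\|^2-\|g_j\|^2$, so that $\sum_j\Delta_j=\Delta(g)$. The left side of (A.2) is at most
$$\sum_{j=1}^{p+1}E\,|g_{j-1}(Z_{j-1})-g_j(Z_j)|.\tag{A.3}$$

Both sweeps use the same $M$, so $g_{p+1}(Z_{p+1})=E[g_p(Z_p)\mid Z_{p+1}]$. The last term of (A.3) is therefore at most $\sqrt{\Delta_{p+1}}$.

Fix $j\le p$ and put $\delta(y,b)=g_{j-1}(y,b)-g_{j-1}(y,0)$. Since $0\le B_j\le I$ as an operator,
$$\int c_j\,\delta^2=\langle g_{j-1},(I-B_j)g_{j-1}\rangle\le\langle g_{j-1},(I-B_j^2)g_{j-1}\rangle=\Delta_j.\tag{A.4}$$
Let $c_j'$ be the flux (2) for $q_j'$. The $j$th term of (A.3) is at most
$$E\,|g_{j-1}(Z_{j-1})-g_{j-1}(Z_j)|+\|g_{j-1}-B_jg_{j-1}\|_1\le2\int c_j'|\delta|+2\int c_j|\delta| .$$
Since $\int c_j\le s_j$, Cauchy–Schwarz and (A.4) give $\int c_j|\delta|\le\sqrt{s_j\Delta_j}$.

To treat $c_j'$, note from (2) that
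$$c_j'\le\pi(y,b),\qquad c_j'^{\,2}\le\tfrac14\,\pi(y,b)\,\pi(y,0)\,q_j'(b).$$
Hence, wherever $c_j'>0$ and $q_j>0$,
$$\frac{c_j'^{\,2}}{c_j}=\frac{c_j'^{\,2}}{\pi(y,b)}+\frac{c_j'^{\,2}}{\pi(y,0)q_j}\le\pi(y,b)\left(1+\frac{q_j'}{4q_j}\right).\tag{A.5}$$
On the set $\{q_j'/q_j\le1/h\}$, Cauchy–Schwarz with (A.4) and (A.5) bounds the integral of $c_j'|\delta|$ by $\sqrt{(s_j+\kappa_{h,j}/4)\Delta_j}$. On its complement we use $c_j'\le\pi(y,b)$ and $|\delta|\le2\|g\|_\infty$. By Markov's inequality, the integral there is at most $2h\kappa_{h,j}\|g\|_\infty$.

The $j$th term of (A.3) is thus at most
$$\sqrt{(16s_j+2\kappa_{h,j})\Delta_j}+4h\kappa_{h,j}\|g\|_\infty .$$
Summing over $j$ and applying Cauchy–Schwarz proves (A.2). □

**Lemma 4.** *Suppose that $\pi f=0$ and $\langle f,g\rangle\le H\sqrt{\mathcal E(g)}$ for all bounded $g$. Then the stationary $P$-chain satisfies $nE\bar f_n^{\,2}\le9H^2$ for every $n$.*

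**Proof.** Let $g$ be the bounded solution of $n^{-1}g+g-Pg=f$. Then
$$n^{-1}\|g\|^2+\mathcal E(g)\le H\sqrt{\mathcal E(g)},$$
so $\mathcal E(g)\le H^2$ and $\|g\|\le H\sqrt n/2$. We have
$$n\bar f_n=\frac1n\sum_{t=1}^ng(\theta^{(t)})+g(\theta^{(1)})-g(\theta^{(n+1)})+\sum_{t=1}^n\big[g(\theta^{(t+1)})-Pg(\theta^{(t)})\big].$$
The last sum is a martingale. By (A.1), its increments have variance at most $2\mathcal E(g)$. Hence the $L^2$ norm of $n\bar f_n$ is at most $3\|g\|+\sqrt{2n}\,H\le3H\sqrt n$. □

**Proof of (6).** Let $m_g$ be a median of $g$. Applying the definition of conductance to the level sets of $g$ and integrating gives
$$\Phi(P')\,\|g-m_g\|_1\le\tfrac12E\,|g(X_0)-g(X_1)| .$$
By Lemma 3 with $h=0$, Cauchy–Schwarz and (A.1), the right side is at most
$$\tfrac12\Big(\sqrt{A_0\Delta(g)}+\|g-P^*g\|\Big)\le\sqrt{(1+8s+\kappa_0)\,\mathcal E(g)} .$$
For $0\le f\le1$ we have $\langle f-\pi f,g\rangle\le\|g-m_g\|_1$. Therefore
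$$\langle f-\pi f,g\rangle\le\frac{\sqrt{1+8s+\kappa_0}}{\Phi(P')}\,\sqrt{\mathcal E(g)}.\tag{A.6}$$
Lemma 4 and $\kappa_0\le s$ give (6). □

**Proof of (7).** We show that for all positive integers $T$ and $k$,
$$d(P,kT)\le2d(P',T)+\frac12\sqrt{\frac{A_hT}{k}}+2Th\kappa_h.\tag{A.7}$$
Let $\pi u=0$ and $|u|\le1$, and let $X_0,\dots,X_T$ be the stationary $P'$-chain. Applying Lemma 3 to $u,P^*u,\dots,P^{*(T-1)}u$ and summing gives
$$E\,|u(X_0)-P^{*T}u(X_T)|\le\sqrt{A_hT\big(\|u\|^2-\|P^{*T}u\|^2\big)}+4Th\kappa_h .$$
Put $\varphi=\operatorname{sgn}u$. The left side is at least
$$E\big[\varphi(X_0)\{u(X_0)-P^{*T}u(X_T)\}\big]=\|u\|_1-\big\langle P'^{*T}(\varphi-\pi\varphi),\,P^{*T}u\big\rangle\ge\|u\|_1-4d(P',T).$$
The last step holds because $1+(\varphi-\pi\varphi)/2$ is a probability density relative to $\pi$ and is bounded by two.

Now let $\mu=(1+g)\pi\le2\pi$, so that $\pi g=0$ and $|g|\le1$. Apply the two displays to $u=P^{*iT}g$ for $i=0,\dots,k-1$, and average over $i$. The differences of squared norms sum to at most one. Also, $\|P^{*t}g\|_1=2\|\mu P^t-\pi\|_{\rm TV}$ is nonincreasing in $t$. This proves (A.7).

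Finally, take $h=0$, $T=t(P',\varepsilon)$ and $k=\lceil(1+18s)T/(4\varepsilon^2)\rceil$. Since $A_0\le1+18s$ and $k\le(1+18s)T/(2\varepsilon^2)$, we obtain (7). □

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For fixed $q'\ge0$, the function $q\mapsto q'/(q+hq')$ is convex. It lies between one half of $\min\{q'/q,1/h\}$ and that minimum. Hence, pointwise,
$$\min\left\{\frac{q_j'}{\bar q_j},\frac1h\right\}\le\frac2m\sum_{t=0}^{m-1}\min\left\{\frac{q_j'}{q_j^{(t)}},\frac1h\right\}.$$
The $(t+1)$th training draw is independent of the weights at time $t$ and has law $\Pi$. Lemma 2 applies unchanged when the densities depend on $D$. Taking expectations in (5), the quantity $\kappa_h$ for the pair $\bar q,q'$ satisfies
$$E\kappa_h\le4\bar s+\frac{2\ell}{hm}\le2+6\bar s .$$
It follows that $EA_h\le28(1+\bar s)$ and $2Th\,E\kappa_h\le\varepsilon$.

Apply (A.7) for each $D$ with $k=\lfloor n/T\rfloor\ge7(1+\bar s)T/\varepsilon^2$, and take expectations. By Jensen's inequality, the square-root term contributes at most $\varepsilon$. Since $d(P,\cdot)$ is nonincreasing, $E\,d(P_{\bar q},n)\le2\varepsilon+\varepsilon+\varepsilon$. □

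**Proof of Theorem 3.** Constants in $O(\cdot)$ depend only on the quantities listed in the theorem. By enlarging $C$, we may assume $h\le1/(4\Lambda)$. Write $\tilde q_j^{(t)}=(r_j+q_j^{(t)})/2$, and let $P_t$ be the corresponding sweep kernel.

One update changes the weights of a coefficient by at most $2h$ in $\ell^1$. By (a1),
$$|\tilde q_j^{(t)}-\tilde q_j^{(t-1)}|\le2h\Lambda\,\tilde q_j^{(t-1)} .$$
By (1), $P_t-P_{t-1}$ then has norm $O(h)$ on bounded functions.

Call a sequence of functions $u_t$, determined by the weights at time $t$, *slow* if $\|u_t\|_\infty=O(1)$ and $\|u_t-u_{t-1}\|_\infty=O(h)$. For such a sequence put $\hat u_t=\sum_{i\ge0}P_t^i(u_t-\pi u_t)$. By (a2), $\|\hat u_t\|_\infty=O(1)$. Moreover,
$$(I-P_t)(\hat u_t-\hat u_{t-1})=(u_t-\pi u_t)-(u_{t-1}-\pi u_{t-1})+(P_t-P_{t-1})\hat u_{t-1},$$
so (a2) shows that $\hat u_t$ is slow. So is $P_t\hat u_t$. Telescoping gives the usual decomposition (Andrieu & Moulines, 2006),
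$$\sum_{t=1}^n\big[u_{t-1}(\theta^{(t)})-\pi u_{t-1}\big]=\sum_{t=1}^n\big[\hat u_{t-1}(\theta^{(t)})-P_{t-1}\hat u_{t-1}(\theta^{(t-1)})\big]+O(n^{1/3}),\tag{B.1}$$
where we used $1+nh=O(n^{1/3})$. The sum on the right is a martingale. We apply (B.1) three times.

First, take $u_t=f$, and call the martingale $W_n$. Then
$$n^2E(\bar f_n-\pi f)^2\le2EW_n^2+O(n^{2/3}).\tag{B.2}$$

Second, the conditional variances $v_t=P_t(\hat f_t^2)-(P_t\hat f_t)^2$ form a slow sequence. Shifting the time index and using (B.1),
$$EW_n^2=\sum_{t=0}^{n-1}E\,v_t(\theta^{(t)})=\sum_{t=0}^{n-1}E\,\pi v_t+O(n^{1/3}).$$
Let $\mathcal E_t$ be the form $\mathcal E$ of $P_t$, and let $z_t=\sum_j\gamma_jq_j'/\tilde q_j^{(t)}$. By (A.1), $\pi v_t\le2\mathcal E_t(\hat f_t)$. Since $\mathcal E_t(\hat f_t)=\langle f-\pi f,\hat f_t\rangle$, inequality (A.6) gives
$$\pi v_t\le2(1+8s+\pi z_t)/\Phi'^{\,2}.$$

Third, $z_t$ is slow by (a1). Because $\Lambda\le1/h$, we also have
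$$q_{jk}/\tilde q_j^{(t)}\le2\min\{q_{jk}/q_j^{(t)},1/h\}.$$
Averaging (5) over the mixture weights of $q_j'$ and summing over $j$ gives
$$\sum_{t=1}^nz_{t-1}(\theta^{(t)})\le4\sum_{t=1}^n\sum_j\gamma_j^{(t)}+O(1/h).$$
Applying (B.1) to $z_t$ and to $\sum_j\gamma_j$ yields $\sum_{t<n}E\,\pi z_t\le4ns+O(n^{2/3})$.

Therefore $EW_n^2\le2n(1+12s)/\Phi'^{\,2}+O(n^{2/3})$, and (B.2) completes the proof. □

## Appendix C. Proofs of Proposition 1 and Theorem 4

**Lemma 5.** *Partition the state space into at most four blocks, arranged as a rooted tree. Suppose that $M(\theta,\cdot)\ge c_0\,\pi(\cdot\mid S)$ whenever $\theta$ lies in a block $S$. Let $0<\phi\le1$. Suppose that, for each edge, the stationary probability that $B_1\cdots B_p$ moves between its two blocks is at least $\phi$ times the posterior mass of the subtree below that edge. Then $\Phi(P_q)\ge c\,c_0\phi$ and $V(P_q)\le C/(c_0\phi)$.*

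**Proof.** Let $X\sim\pi$, let $Y$ be the state after the indicator steps, and let $Y'$ be a fresh posterior draw from the block of $Y$. Let $\bar g$ be the block mean of $g$. Then
$$e:=E\{g(X)-g(Y')\}^2=E\{g(X)-\bar g(Y)\}^2+\|g-\bar g\|^2\le2\mathcal E(g)/c_0 .$$
It follows that $E\{\bar g(X)-\bar g(Y)\}^2\le2e$. Each block is at most three edges from the root. Cauchy–Schwarz along these paths gives $\operatorname{Var}\bar g\le6e/\phi$. Hence
$$\operatorname{Var}g\le7e/\phi\le14\,\mathcal E(g)/(c_0\phi).$$
Taking indicator functions bounds $\Phi$, and Lemma 4 bounds $V$. □

**Proof of Proposition 1.** Gaussian integration shows that the models $\{1\}$ and $\{2\}$ each have probability $1/2-O(1/N)$. The model $\{1,2\}$ has probability $O(1/N)$, and the null model has probability $O(N^{3/2}e^{-N/2})$. In the model $\{j\}$, $\theta_j$ is normal with mean $N/(N+1)$ and variance $1/(N+1)$. In the model $\{1,2\}$, the sum $\theta_1+\theta_2$ is normal with mean $2N/(2N+1)$ and variance $2/(2N+1)$, and $\theta_1-\theta_2$ is normal with mean zero and variance two.

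(i) For the KM method, the inclusion odds in (1) are $N^{-1}L(y,b)/L(y,0)$. Start in $\{1\}$ or $\{2\}$ with the coefficient within $N^{-1/2}$ of one, an event of probability at least $c$. The other variable is offered a value $|b|\le N^{-1/2}$ with probability at least $cN^{-1/2}$, and is then included with probability at least $c/N$. The first variable is retained with probability tending to one, whichever is updated first. Both fluxes into $\{1,2\}$ are therefore at least $cN^{-3/2}$.

From the null model, $B_1$ draws $b\in[1/2,3/2]$ and includes it with probability at least $c$. Thus the null model moves to one of $\{1\}$ and $\{1,2\}$ with probability at least $c/2$. Apply Lemma 5 with the models as blocks, root $\{1,2\}$, and $\phi=cN^{-3/2}$.

(ii) This follows from (i), Lemma 1 and Theorem 1.

(iii) We have $E_\pi[(\theta_1-1)^2\mid\gamma_1=1]=O(1/N)$. The normal fit $q_1$ therefore gives probability at most $e^{-cN}$ to $\{b\le1/2\}$. Use $c_1\le\min\{\pi(y,0)q_1(b),\pi(y,b)\}$, and split according to $y=0$, $y\le3/4$, $b\le1/2$, and the remainder. This gives
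$$\int c_1\le\pi(\emptyset)+\pi(\{2\},\,\theta_2\le\tfrac34)+\int_{-\infty}^{1/2}q_1+\pi(\{1,2\},\,\theta_1+\theta_2>\tfrac54)\le e^{-cN},$$
after decreasing $c$. The stationary chain changes $\gamma_1$ in a sweep with probability $2\int c_1$. With probability at least $1/2$, it therefore keeps $\gamma_1$ constant for $n=\lfloor e^{cN}/4\rfloor$ sweeps. Since $s_1\to1/2$, the mean squared error for $f=\gamma_1$ is bounded below at this $n$. This proves (iii). □

**Proof of Theorem 4.** Let all prior inclusion probabilities be $1/2$ and all coefficient priors be uniform on $[1,2)$, independently. Divide $[1,2)$ into $R$ equal cells indexed by $\mathbb Z_R$. A *box* specifies a model and one cell for each included variable.

We define the likelihood by giving unnormalized masses to some boxes. On a box with $k$ included variables it equals the mass times $R^k$, and elsewhere it is zero.

In both cases, every box of the model $\{1\}$ has mass $1/R$. Call their union $S_0$. The remaining boxes form a set $S_1$ of total mass $\rho\in\{1/2,2\}$, whose position depends on a hidden parameter $\omega$. The family is indexed by $(\omega,\rho)$. The distribution $\mu=\pi(\cdot\mid S_0)$ is common to all members and satisfies $\mu\le3\pi$.

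Below, a normal density *on a cell* is centered at its midpoint and has standard deviation $1/R$. Its values on that cell lie between $cR$ and $CR$. Pseudo-priors that are not specified are arbitrary normal densities.

*Case (a).* Let $R=T$ and $\omega=(a_1,a_2)\in\mathbb Z_R^2$. The set $S_1$ consists of the following boxes.

- In the model $\{1,2\}$, the box $(a_1,a_2)$, with mass $\rho/(2R)$.
- In the model $\{1,2,3\}$, the boxes $(a_1+t,a_2+t,t)$ for $t\in\mathbb Z_R$. They have mass $\rho/R$ for $t\ne0$ and $\rho/(2R)$ for $t=0$.

The marginal posteriors of $\theta_1$ and $\theta_2$ are uniform, and that of $\theta_3$ does not depend on $(\omega,\rho)$. This proves (ii). The specified inclusion probability is $s_2\in\{1/3,2/3\}$.

The proposal of $M$ adds a common shift to the cell indices of the included variables and redraws the positions uniformly within the cells. The shift is zero with probability $1/2$ and uniform otherwise. This proposal is symmetric, and $M(\theta,\cdot)\ge\pi(\cdot\mid\gamma)/8$.

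Let $q_2'$ be normal on the cell $a_2$, and let $q_3'$ be normal on the cell $0$. Consider the box $(a_1)$, the box $(a_1,a_2)$, and the box $(a_1,a_2,0)$. The likelihoods on them are $1$, $\rho R/2$ and $\rho R^2/2$. Hence the odds in (1) for moves between consecutive boxes lie between $c$ and $C$. No other indicator move is possible.

Each of these boxes has posterior mass at least $c/R$. The indicator steps therefore carry flux at least $c/R$ from $\{1\}$ to $\{1,2\}$, and from $\{1,2\}$ to $\{1,2,3\}$. Lemma 5 gives (i).

*Case (b).* Let $R=JT$, and divide the variables $4,\dots,p$ into $G$ ordered groups of size $J$. Let $\omega=(a_1,a_2,\iota)\in\mathbb Z_R^2\times\{1,\dots,G\}$, and let $j_1,\dots,j_J$ be the variables of group $\iota$. Put $Z=1-1/(4T)$ and
$$\alpha(t)=\frac1R-\frac{\mathbf 1\{1\le t\le J\}}{4R},\qquad\beta(t')=\frac{Z+1/(4R)}{R}-\frac{\mathbf 1\{t'=0\}}{4R}.$$
Both functions are positive on $\mathbb Z_R$ and sum to $Z$. The set $S_1$ consists of the following boxes.

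- For $i=1,\dots,J$, the box $(a_1+i,a_2)$ of the model $\{1,j_i\}$, with mass $\rho/(4R)$.
- For $(t,t')\in\mathbb Z_R^2$, the box $(a_1+t,\,t,\,t',\,a_2+t',\dots,a_2+t')$ of the model $\{1,2,3,j_1,\dots,j_J\}$, with mass $\rho\,\alpha(t)\beta(t')/Z$.

The deficits in $\alpha$ and $\beta$ exactly offset the boxes of the first kind. Hence the marginal posteriors of $\theta_1$ and of every $\theta_{j_i}$ are uniform. Those of $\theta_2$ and $\theta_3$ are the histograms $\alpha/Z$ and $\beta/Z$. The variables of the other groups are never included, and we assign them the uniform density. This proves (ii). Clearly $s\le J+3$. The specified inclusion probability is $s_2\in\{Z/3,2Z/3\}$.

Let $M$ redraw $\theta$ from the posterior conditioned on the block, $S_0$ or $S_1$, that contains it. Any point of $S_1$ determines $\omega$, and the conditional law on $S_1$ does not depend on $\rho$. Thus $M$ is the same procedure for all members and needs no likelihood evaluation.

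Let every $q'_{j_i}$ be normal on the cell $a_2$. Suppose that $\theta\in S_0$ and that $\theta_1$ lies in the cell $a_1+i$. The only possible indicator move is the inclusion of $j_i$. It occurs with probability at least $c$, and no later indicator step in the sweep changes the state. The flux from $S_0$ to $S_1$ is therefore at least $cJ/R=c/T$. Lemma 5 gives (i).

*The lower bound.* In both cases $\omega$ takes $2n_*$ values. On $S_0$ the likelihood equals one for all members. At any point outside $S_0$, it is nonzero for at most one value of $\omega$.

Choose $\omega$ and $\rho$ independently and uniformly. Fix the random bits of an algorithm that makes at most $n$ evaluations. Consider the run in which every evaluation outside $S_0$ returns zero. The actual run agrees with it except for at most $n$ values of $\omega$.

When the runs agree, the output does not depend on $\rho$. The two possible values of $s_2$ differ by more than $0.2$, so the output is then correct for at most one value of $\rho$. The average success probability is thus at most $1/2+n/(4n_*)$. Success probability $3/4$ for every member requires $n\ge n_*$, which proves (iii). □
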